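\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Imu}{\mathbb{I}}
\newcommand{\Hen}{\mathbb{H}}
\newcommand{\hen}{\mathrm{h}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\ds}{d_{\mathrm{sum}}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\allowdisplaybreaks

\begin{document}

\title{Optimality Conditions for Gaussian Wiretap Coding in $K$-User Interference Channels, and the Secure Sum GDoF of the Generic Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user Gaussian interference channel in which the unintended messages must be jointly secret from each receiver. For $K=2$, Chen gave a sufficient condition under which Gaussian wiretap coding with treating interference as noise (GWC-TIN), a scheme with no cooperative jamming, is within a constant gap of the secure sum capacity. We prove a sufficient condition for every $K$. It holds for all channel phases and contains Chen's condition. For almost all phases, known to the transmitters, we prove two further results. First, the condition is also \emph{necessary} when the strongest cross links pair the transmitters with the receivers and no transmitter is heard more strongly at another receiver than at its own. Second, we determine the secure sum generalized degrees of freedom (GDoF, defined as a limit superior) of the symmetric channel for every $K$ and every interference level $\alpha$. In particular, the two-user threshold $\alpha\le 2/3$ for the optimality of GWC-TIN becomes $\alpha\le 1/2$ for every $K\ge3$.
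\end{abstract}

\section{Introduction}

Information-theoretic secrecy goes back to Shannon \cite{Shannon} and, for noisy channels, to the wiretap channel \cite{Wyner,CK}. In an interference channel with confidential messages \cite{LMSY}, each receiver is also an eavesdropper on the other users. Cooperative jamming is the standard way to raise the secure rates of such a channel \cite{TY,HY,XU14,XU15}. Its most efficient forms align the jamming with the signals to be hidden, and this requires precise channel knowledge. It is therefore useful to know when a scheme without jamming is already optimal.

Chen \cite{Chen17} studied this question for two users and for the GWC-TIN scheme, which combines Gaussian wiretap codebooks with treating interference as noise. Let $\alpha_{k\ell}$ be the strength of the link from transmitter~$\ell$ to receiver~$k$. The main theorem of \cite{Chen17} states that GWC-TIN is within a constant gap of the secure sum capacity if
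\begin{equation}
\min\bigl\{\alpha_{22}+(\alpha_{11}-\alpha_{12})^+,\ \alpha_{11}+(\alpha_{22}-\alpha_{21})^+\bigr\}\ \ge\ \alpha_{12}+\alpha_{21}. \label{eq:chen}
\end{equation}
That work left two questions open: whether \eqref{eq:chen} is necessary, and what happens with $K$ users.

The closest related results are the following. For two symmetric users, the secure sum GDoF was found in \cite{Chen20}, after the deterministic analysis in \cite{GTJ,Chen17}. The effect of an added helper was found in \cite{CL}. For $K$ users, Xie and Ulukus \cite{XU15} obtained the secure sum degrees of freedom $K(K-1)/(2K-1)$, which is the case of equal link strengths. Geng and Jafar \cite{GJ} showed that secrecy costs no GDoF under the TIN condition of \cite{GNAJ}, which is $\alpha\le1/2$ in the symmetric case. Chan, Geng and Jafar \cite{CGJ} studied secure TIN under finite-precision channel knowledge. The schemes in \cite{GJ,CGJ} allow jamming.

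This work addresses both questions of \cite{Chen17}.
\begin{itemize}
\item Theorem~\ref{thm:suff} gives, for every $K$, a condition on the link strengths under which GWC-TIN is within $O(K\log K)$ bits of the secure sum capacity. For $K=2$ it is implied by \eqref{eq:chen}.
\item Theorem~\ref{thm:nec} shows that this condition is necessary, for almost all phases, in every \emph{matched} channel with \emph{weak interference} (see Section~\ref{sec:model}). All two-user channels are matched, so \eqref{eq:chen} is necessary under weak interference.
\item Theorem~\ref{thm:sym} gives the secure sum GDoF of the symmetric channel for all $K$, all $\alpha$ and almost all phases. To our knowledge it was known only for $K=2$, for $\alpha\le1/2$ and for $\alpha=1$.
\end{itemize}

The converse tracks, at each power level of each input, how much information is due to the message and how much to the encoder's randomness. It builds on the two-user argument of \cite{Chen17} and on the role-of-a-helper lemma of \cite{XU14}. The jamming schemes use monomial alignment \cite{CJ,MGMK} and aligned jamming \cite{XU14,XU15}. We add a change of variables that lets the designer replace the channel phases by rational functions of a free parameter. Decodability then follows from a theorem of Kleinbock and Margulis \cite{KM}.

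Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. The converse is in Section~\ref{sec:conv} and the jamming schemes are in Section~\ref{sec:ach}. Section~\ref{sec:concl} concludes, and three lemmas are proved in the appendices. We write $\Imu$, $\Hen$ and $\hen$ for mutual information, entropy and differential entropy, all in bits. Also $[K]=\{1,\dots,K\}$, $(a)^+=\max\{a,0\}$ and $j=\sqrt{-1}$. The index $-k$ stands for all users except~$k$.

\section{System model and preliminaries}\label{sec:model}

\subsection{Gaussian interference channel}

There are $K\ge2$ users. At time $t=1,\dots,n$, receiver~$k$ observes
\begin{equation}
y_k(t)=\sum_{\ell=1}^K h_{k\ell}\,x_\ell(t)+z_k(t),\qquad h_{k\ell}=P^{\alpha_{k\ell}/2}e^{j\theta_{k\ell}}.
\end{equation}
Here $P\ge1$, $\alpha_{k\ell}\ge0$, the noise is i.i.d.\ $\mathcal{CN}(0,1)$, and $\frac1n\sum_t\mathbb{E}|x_\ell(t)|^2\le1$. The gains are constant and known to all nodes. The channel is \emph{symmetric} if $\alpha_{kk}=1$ and $\alpha_{k\ell}=\alpha$ for all $k\ne\ell$. This puts no restriction on the phases.

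The messages $w_k$ are independent and uniform, with rates $R_k$. Each encoder may use its own independent randomness. A rate tuple is achievable if, along a sequence of codes, each receiver decodes its message with vanishing error probability and
\begin{equation}
\tfrac1n\,\Imu(w_{-k};y_k^n)\to0,\qquad k\in[K]. \label{eq:sec}
\end{equation}
This is the secrecy constraint of \cite{XU15}, and for $K=2$ it is that of \cite{Chen17}. Let $\Cs$ be the supremum of the achievable sum rates, and define the secure sum GDoF as
\[
\ds=\limsup_{P\to\infty}\frac{\Cs}{\log P}.
\]
``Almost all phases'' refers to Lebesgue measure on $(\theta_{k\ell})$, with the strengths fixed.

We will use the parameters
\[
\beta_\ell=\max_{k\ne\ell}\alpha_{k\ell},\qquad \gamma_k=\max_{\ell\ne k}\alpha_{k\ell},\qquad p_k=(\alpha_{kk}-\beta_k)^+ .
\]
Thus $\beta_\ell$ is the strongest interference caused by transmitter~$\ell$, and $\gamma_k$ is the strongest interference suffered by receiver~$k$. We also use the following terms.
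\begin{itemize}
\item The channel has \emph{weak interference} if $\alpha_{kk}\ge\beta_k$ for all $k$.
\item An \emph{assignment} is a permutation $\pi$ of $[K]$ without fixed points such that $\alpha_{k\pi(k)}=\beta_{\pi(k)}$ for all $k$. It pairs each transmitter with a receiver that it disturbs the most.
\item The channel is \emph{matched} if some assignment also satisfies $\alpha_{k\pi(k)}=\gamma_k$ for all $k$.
\item The link from transmitter~$\ell$ to receiver $k\ne\ell$ is \emph{exposed} if $\alpha_{k\ell}>p_k$.
\end{itemize}
Two-user channels are matched, and so are all channels whose cross strengths depend only on $k-\ell$ modulo $K$. The matched channels also contain an open set of strength matrices. Matchings play a related role in the theory of TIN without secrecy \cite{YC}.

\subsection{The scheme without cooperative jamming}

All our schemes rest on the following coding theorem.

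\begin{lemma}[{\cite[Theorem~2]{XU15}}]\label{lm:code}
Let the pairs $(v_k,x_k)$, $k\in[K]$, be mutually independent, with $\mathbb{E}|x_k|^2\le1$. Then the following rates are achievable:
\begin{equation}
R_k=\Bigl(\Imu(v_k;y_k)-\max_{i\ne k}\Imu(v_k;y_i\,|\,v_{-k})\Bigr)^+,\qquad k\in[K]. \label{eq:code}
\end{equation}
\end{lemma}

As in \cite{Chen17}, GWC-TIN means the rates \eqref{eq:code} with $x_k=v_k\sim\mathcal{CN}(0,\rho_k)$, for some powers $\rho_k\le1$. It needs no knowledge of the phases at the transmitters. The subtracted term equals $\log(1+P^{\beta_k}\rho_k)$. Hence, for any powers,
\begin{equation}
R_k\le\Bigl(\log\frac{1+P^{\alpha_{kk}}\rho_k}{1+P^{\beta_k}\rho_k}\Bigr)^+\le p_k\log P. \label{eq:gtup}
\end{equation}
With $\rho_k=P^{-\beta_k}$, each interfering signal is received with power at most one, so
\begin{equation}
R_k\ge\Bigl(\log\bigl(1+P^{\alpha_{kk}-\beta_k}/K\bigr)-1\Bigr)^+\ge p_k\log P-\log(2K). \label{eq:gtlow}
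\end{equation}
The best sum GDoF of GWC-TIN is therefore $\sum_kp_k$. We call the scheme \emph{optimal} if the gap between its best sum rate and $\Cs$ is bounded in $P$.

\section{Main results}\label{sec:main}

\subsection{Results for general link strengths}

Our results involve the following condition.

\medskip\noindent
\textbf{Condition (C).} \emph{Each transmitter $\ell$ has at most one exposed link. If that link goes to receiver $k$, then}
\begin{equation}
\alpha_{k\ell}-p_k\le\alpha_{\ell\ell}-\gamma_\ell. \label{eq:C}
\end{equation}

\begin{theorem}\label{thm:suff}
Suppose that the channel has an assignment and satisfies (C). Then, for all phases and all $P\ge1$,
\[
\sum_kp_k\log P-K\log(2K)\ \le\ \Cs\ \le\ \sum_kp_k\log P+K\log\bigl(K(K+1)\bigr),
\]
and GWC-TIN achieves the lower bound.
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:gtlow}. The upper bound is proved in Section~\ref{sec:convgen}.
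\end{proof}

For $K=2$ we have $\beta_1=\gamma_2=\alpha_{21}$ and $\beta_2=\gamma_1=\alpha_{12}$. Condition (C) then reads $\alpha_{21}-p_2\le(\alpha_{11}-\alpha_{12})^+$, together with the same inequality with the users interchanged. So \eqref{eq:chen} implies (C), and the two are equivalent under weak interference.

\begin{theorem}\label{thm:nec}
In each of the following cases, $\ds>\sum_kp_k$ for almost all phases.
\begin{enumerate}
\item[(a)] The channel is matched, has weak interference, and violates (C).
\item[(b)] The channel has no assignment, and $\alpha_{kk}>\beta_k>0$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:nec}.
\end{proof}

\begin{corollary}\label{cor:iff}
The following hold for almost all phases.
\begin{enumerate}
\item[(a)] In a matched channel with weak interference, GWC-TIN is optimal if and only if (C) holds.
\item[(b)] Suppose that all cross strengths are positive and that the TIN condition $\alpha_{kk}\ge\beta_k+\gamma_k$ of \cite{GNAJ} holds for all $k$. Then GWC-TIN is optimal if and only if an assignment exists.
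\end{enumerate}
\end{corollary}
\begin{proof}
Combine \eqref{eq:gtup} with Theorems~\ref{thm:suff} and~\ref{thm:nec}. In (b), no link is exposed, so (C) holds.
\end{proof}

\begin{example}
Let $K\ge3$, $\alpha_{kk}=1$ and $\alpha_{k,k+1}=\alpha$, with indices modulo $K$. Let all other links have strength $\alpha'$, where $\alpha'\le\alpha\le1$. For almost all phases, GWC-TIN is optimal if and only if $\alpha\le2/3$ and $\alpha+\alpha'\le1$. Thus the two-user threshold persists only while the secondary links stay weak enough.
\end{example}

\subsection{Results for the symmetric channel}

\begin{theorem}\label{thm:sym}
For the symmetric channel with $K\ge2$ and $\alpha\ge0$, and for almost all phases, $\ds=K\,d_K(\alpha)$, where
\begin{equation}
d_K(\alpha)=\begin{cases}
1-\alpha, & 0\le\alpha\le\frac12,\\[3pt]
\dfrac{1+(K-3)\alpha}{K-1}, & \frac12\le\alpha\le\frac23,\\[8pt]
1-\dfrac{K\,(1+(K-3)\alpha)}{(K-1)(2K-3)}, & \frac23\le\alpha\le1-\frac1{2K},\\[8pt]
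1-\dfrac{K\alpha}{2K-1}, & 1-\frac1{2K}\le\alpha\le1,\\[8pt]
\dfrac{(K-1)\alpha}{2K-1}, & 1\le\alpha\le2-\frac1K,\\[8pt]
\dfrac{K-\alpha}{K-1}, & 2-\frac1K\le\alpha\le2,\\[8pt]
\dfrac{K-2}{K-1}, & 2\le\alpha .
\end{cases}\label{eq:curve}
\end{equation}
More precisely, $\Cs\le Kd_K(\alpha)\log P+O(1)$ for all phases, and for almost all phases $\Cs/\log P\to Kd_K(\alpha)$ along $P=2,4,8,\dots$
\end{theorem}
\begin{proof}
The converse is in Section~\ref{sec:convsym} and the achievability is in Section~\ref{sec:achsym}.
\end{proof}

For $K=2$, \eqref{eq:curve} is the curve of \cite{Chen20}, and at $\alpha=1$ it gives the value of \cite{XU15}. Both works use real channel gains. As $K\to\infty$, \eqref{eq:curve} tends to the ``W'' curve of the channel without secrecy constraints \cite{ETW,JV}. For $K=3$ the sum GDoF equals $3/2$ on the whole interval $[1/2,5/6]$.

\begin{corollary}
In the symmetric channel with $K\ge3$, for almost all phases, GWC-TIN is optimal if and only if $\alpha\le1/2$.
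\end{corollary}
\begin{proof}
For $\alpha\le1$ use Corollary~\ref{cor:iff}(a), noting that all cross links are exposed when $\alpha>1/2$. For $\alpha>1$ we have $p_k=0<d_K(\alpha)$.
\end{proof}

\section{Converse}\label{sec:conv}

Fix a sequence of codes achieving $(R_1,\dots,R_K)$, and let $\epsilon_n$ denote terms that vanish as $n\to\infty$. For real $s$, and with $z^n$ an independent i.i.d.\ $\mathcal{CN}(0,1)$ sequence, define
\begin{align*}
T_\ell(s)&=\tfrac1n\Imu(x_\ell^n;P^{s/2}x_\ell^n+z^n),\\
J_\ell(s)&=\tfrac1n\Imu(x_\ell^n;P^{s/2}x_\ell^n+z^n\,|\,w_\ell),\\
M_\ell(s)&=\tfrac1n\Imu(w_\ell;P^{s/2}x_\ell^n+z^n)=T_\ell(s)-J_\ell(s).
\end{align*}
These measure the total information in the top $s$ levels of input $\ell$, the part due to the encoder's randomness, and the part due to the message. For $u\ge0$ and $S\subseteq[K]$, define
\[
y_{k,u}^n=P^{-u/2}\sum_\ell h_{k\ell}x_\ell^n+z_k^n,\qquad
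G_k(u|S)=\tfrac1n\Imu(x_1^n,\dots,x_K^n;y_{k,u}^n\,|\,w_S).
\]
The signal $y_{k,u}^n$ is a stochastically degraded version of $y_k^n=y_{k,0}^n$.

\begin{lemma}\label{lm:tools}
The following hold for all phases.
\begin{enumerate}
\item[(a)] The functions $T_\ell,J_\ell,M_\ell$ are nonnegative and nondecreasing. Moreover $T_\ell(s)\le s^+\log P+1$, and $T_\ell(s')\le T_\ell(s)+(s'-s)\log P$ for $s'\ge s$.
\item[(b)] $G_k(0|S)\le u\log P+G_k(u|S)$.
\item[(c)] If $L$ is any set of transmitters with $\alpha_{k\ell}\le u$, possibly empty, then
\[
G_k(u|S)\le\sum_{\ell\in S\setminus L}J_\ell(\alpha_{k\ell}-u)+\sum_{\ell\notin S\cup L}T_\ell(\alpha_{k\ell}-u)+\log(1+|L|).
\]
\item[(d)] For $0\le u\le\gamma_k$ and $\ell\ne k$,
\[
G_k(u|\{k\})\ge J_k(\alpha_{kk}-\gamma_k)+T_\ell(\alpha_{k\ell}-u)-\log(K+1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tools}.
\end{proof}

Reliability and secrecy give three further inequalities:
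\begin{align}
R_k&\le G_k(0|\emptyset)-G_k(0|\{k\})+\epsilon_n, \label{eq:rel}\\
R_k&\le G_k(0|{-k})-G_k(0|\{k\})+\epsilon_n, \label{eq:relsec}\\
G_k(u|\{k\})&\le G_k(u|[K])+\epsilon_n. \label{eq:secu}
\end{align}
To see this, note that $\frac1n\Imu(w_S;y_k^n)=G_k(0|\emptyset)-G_k(0|S)$. So \eqref{eq:rel} is Fano's inequality, and \eqref{eq:relsec} follows from \eqref{eq:rel} and \eqref{eq:sec}. The two $G$ terms in \eqref{eq:secu} differ by $\frac1n\Imu(w_{-k};y_{k,u}^n|w_k)$, and
\[
\Imu(w_{-k};y_{k,u}^n|w_k)\le\Imu(w_{-k};y_k^n|w_k)\le\Imu(w_{-k};y_k^n)+\Hen(w_k|y_k^n)\le n\epsilon_n .
\]

\subsection{Proof of the upper bound in Theorem~\ref{thm:suff}}\label{sec:convgen}

We bound the first term of \eqref{eq:relsec} by Lemma~\ref{lm:tools}(b) and (c), with $u=p_k$ and $L=\{\ell\ne k:\alpha_{k\ell}\le p_k\}$. We bound the second term by Lemma~\ref{lm:tools}(d), with $u=0$ and $\ell=\pi(k)$. Since $\alpha_{kk}-p_k\le\beta_k$ and $\alpha_{k\pi(k)}=\beta_{\pi(k)}$, this gives
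\begin{align*}
R_k\le{}& p_k\log P+T_k(\beta_k)-T_{\pi(k)}(\beta_{\pi(k)})\\
&+\sum_{\ell\ne k:\ \alpha_{k\ell}>p_k}J_\ell(\alpha_{k\ell}-p_k)-J_k(\alpha_{kk}-\gamma_k)+\log\bigl(K(K+1)\bigr)+\epsilon_n .
\end{align*}
Now sum over $k$. The $T$ terms cancel because $\pi$ is a permutation. By (C), each $J_\ell$ appears at most once with a positive sign. By \eqref{eq:C} and monotonicity, that term is at most $J_\ell(\alpha_{\ell\ell}-\gamma_\ell)$. Hence the $J$ terms have a nonpositive sum, and letting $n\to\infty$ completes the proof.

\subsection{Proof of the upper bound in Theorem~\ref{thm:sym}}\label{sec:convsym}

Let $P>1$ and $\delta=1-\alpha$. Let $R,T,J,M$ be the averages of $R_k,T_k,J_k,M_k$ over the users, divided by $\log P$. We write $\lesssim$ for an inequality that holds up to an additive term $(c_K+\epsilon_n)/\log P$, where $c_K$ depends only on $K$. We must show that $R\lesssim d_K(\alpha)$.

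Apply Lemma~\ref{lm:tools}, with $\ell=k+1$ modulo $K$ in part (d), and average over $k$. We obtain
\begin{align}
R&\lesssim M(1), \label{eq:s1}\\
R&\lesssim\alpha+T(\delta)-J(\delta)-T(\alpha), \label{eq:s2}\\
R&\lesssim u+T(1-u)+(K-1)J(\alpha-u)-J(\delta)-T(\alpha), && u\ge0, \label{eq:s3}\\
J(\delta)+T(\alpha-u)&\lesssim J(1-u)+(K-1)J(\alpha-u), && 0\le u\le\alpha. \label{eq:s4}
\end{align}
Here \eqref{eq:s1} follows from Fano's inequality and $\Imu(w_k;y_k^n)\le\Imu(w_k;y_k^n|x_{-k}^n)$. Inequality \eqref{eq:s2} follows from \eqref{eq:rel}, with $u=\alpha$ in parts (b) and (c). Inequalities \eqref{eq:s3} and \eqref{eq:s4} follow from \eqref{eq:relsec} and \eqref{eq:secu}, respectively.

\subsubsection{The case $\alpha\le1/2$}
Here $T(\delta)-T(\alpha)\le\delta-\alpha$, so \eqref{eq:s2} gives $R\lesssim1-\alpha$.

\subsubsection{The case $1/2\le\alpha\le1$}
Take $u=\max\{\delta,2\alpha-1\}$ in \eqref{eq:s3}. Then $1-u\le\alpha$ and $\alpha-u\le\delta$, so
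\begin{equation}
R\lesssim\max\{\delta,2\alpha-1\}+(K-2)J(\delta). \label{eq:t1}
\end{equation}
Since $T(\delta)\le T(\alpha)$, \eqref{eq:s2} gives $R\lesssim\alpha-J(\delta)$. For $\alpha\le2/3$, adding $K-2$ times this bound to \eqref{eq:t1} yields $(K-1)R\lesssim1+(K-3)\alpha$. This is the second line of \eqref{eq:curve}. For $K=2$, \eqref{eq:t1} also gives the third line, which is then $2\alpha-1$.

By \eqref{eq:s1} and Lemma~\ref{lm:tools}(a),
\begin{equation}
J(\alpha)\le J(1)=T(1)-M(1)\lesssim T(\alpha)+\delta-R. \label{eq:t2}
\end{equation}
Substituting this into \eqref{eq:s4} with $u=0$ gives $KR+J(\delta)\lesssim(K-1)T(\alpha)+K\delta$. Also, \eqref{eq:s2} and $T(\delta)\lesssim\delta$ give $T(\alpha)\lesssim1-J(\delta)-R$. Therefore
\begin{equation}
(2K-1)R+KJ(\delta)\lesssim2K-1-K\alpha. \label{eq:t3}
\end{equation}
Dropping $J(\delta)\ge0$ proves the fourth line.

It remains to prove the third line for $K\ge3$. Let $\alpha\ge2/3$, so that $2\delta\le\alpha$. Then \eqref{eq:s4} with $u=2\alpha-1$ gives
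\[
T(\delta)-J(\delta)\lesssim J(2\delta)+(K-3)J(\delta)\le J(\alpha)+(K-3)J(\delta).
\]
Inserting this into \eqref{eq:s2} and using \eqref{eq:t2}, we get
\begin{equation}
2R\lesssim1+(K-3)J(\delta). \label{eq:t4}
\end{equation}
Adding $K$ times \eqref{eq:t4} to $K-3$ times \eqref{eq:t3} eliminates $J(\delta)$ and yields
\[
(K-1)(2K-3)R\lesssim(K-1)(2K-3)-K\bigl(1+(K-3)\alpha\bigr),
\]
which is the third line.

\subsubsection{The case $\alpha\ge1$}
Now $T(\delta)\lesssim0$, so \eqref{eq:s2} gives $T(\alpha)\lesssim\alpha-R$. By \eqref{eq:s1}, $J(s)\lesssim T(s)-R$ for every $s\ge1$. Hence \eqref{eq:s4} with $u=0$ gives $T(\alpha)\lesssim KJ(\alpha)\lesssim K(T(\alpha)-R)$. It follows that $KR\lesssim(K-1)(\alpha-R)$, which is the fifth line.

Finally, \eqref{eq:s4} with $u=\alpha-1$ gives
\[
T(1)\lesssim(2-\alpha)^++(K-1)(T(1)-R).
\]
Since $T(1)\lesssim1$, we get $(K-1)R\lesssim K-2+(2-\alpha)^+$. This proves the last two lines.

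\section{Cooperative jamming schemes}\label{sec:ach}

\subsection{A reduction to linear algebra}

Let $\mathbb{Q}(\zeta)$ be the field of rational functions in a variable $\zeta$. Spans and dimensions in this section are over $\mathbb{Q}$.

A \emph{design} consists of nonzero \emph{virtual gains} $b_{k\ell}\in\mathbb{Q}(\zeta)$, which we may choose freely, and of finitely many \emph{streams}, divided into \emph{groups}. All streams of group $a$ have the same \emph{size} $\lambda_a>0$. Each stream belongs to one transmitter and carries either data or jamming. It has a \emph{depth} $s\ge0$ and a nonzero \emph{direction} $\phi\in\mathbb{Q}(\zeta)$. A stream of transmitter $\ell$ \emph{arrives} at receiver $k$ at \emph{height} $\alpha_{k\ell}-s$, in direction $b_{k\ell}\phi$.

For $u>0$, the \emph{slot} $(k,a,u)$ is the set of streams of group $a$ that arrive at receiver $k$ at height $u$. Let $D_{k,a,u}$ be the dimension spanned by their arrival directions. The design is \emph{admissible} if the following hold at every receiver $k$.
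\begin{itemize}
\item[(D1)] The data streams of user $k$ arrive at positive heights. In each slot, their arrival directions are linearly independent modulo the span of those of the remaining streams.
\item[(D2)] In each slot, the arrival direction of every data stream of another user lies in the span of the arrival directions of the jamming streams.
\item[(D3)] For every $u>0$, $\ \sum_a\sum_{0<u'\le u}\lambda_aD_{k,a,u'}\le u$.
\end{itemize}

\begin{lemma}\label{lm:design}
Suppose that the data streams of an admissible design have total size $d$. Then, for almost all phases, $\liminf\Cs/\log P\ge d$ along $P=2,4,8,\dots$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:design}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}\label{sec:nec}

We add a few small streams above the power levels used by GWC-TIN. In both parts of the theorem, $p_k=\alpha_{kk}-\beta_k$.

A \emph{transmit point} is a pair $(\ell,s)$ with $0\le s<\beta_\ell$. A \emph{receive point} is a pair $(k,u)$ with $0<u\le\gamma_k$. It is \emph{low} if $u<p_k$ and \emph{high} if $u>p_k$. The transmit point $(\ell,s)$ \emph{hits} every receive point of the form $(k,\alpha_{k\ell}-s)$. The hit is a \emph{cross hit} if $k\ne\ell$ and a \emph{direct hit} if $k=\ell$. A direct hit is always high, because $\alpha_{\ell\ell}-s>p_\ell$.

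\begin{lemma}\label{lm:gadget}
Assume weak interference. Let $\Ac$ be a finite set of transmit points, and let $\Rc$ be the set of their cross hits. Suppose that each point of $\Rc$ is low or high, and let $n_{\rm low}$ be the number of low ones. Let $\Uc\subseteq\Ac$ and $E\subseteq[K]$ satisfy the following.
\begin{enumerate}
\item[(i)] Every high point of $\Rc$ is hit by a point of $\Uc$, through a cross hit or through a direct hit at a user in $E$.
\item[(ii)] Every $(\ell,s)\in\Ac$ with $\ell\in E$ that has a direct hit in $\Rc$ belongs to $\Uc$.
\end{enumerate}
If $|\Ac|-|\Uc|>n_{\rm low}$, then $\ds>\sum_kp_k$ for almost all phases.
\end{lemma}
\begin{proof}
Set $b_{kk}=\zeta$ for $k\notin E$, and set all other virtual gains to $1$. We form one group of a small size $\lambda$. For each $(\ell,s)\in\Ac$ it has a stream of transmitter $\ell$ with depth $s$ and direction $1$. This stream carries jamming if $(\ell,s)\in\Uc$ and data otherwise. For each low $(k,u)\in\Rc$, the group also has a jamming stream of transmitter $k$ with depth $\alpha_{kk}-u$ and direction $1/b_{kk}$. This depth exceeds $\beta_k$, so the stream has positive height only at receiver $k$.

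Let $n_k$ be the number of low points of $\Rc$ at receiver $k$. If $p_k=0$ then $n_k=0$. If $p_k>0$, we give user $k$ a further group with a single data stream, of depth $\beta_k$, direction $1$ and size $p_k-n_k\lambda$. It has positive height only at receiver $k$, where its height is $p_k$.

A data stream of the small group arrives at its own receiver $k$ above height $p_k$. If $k\notin E$, it has direction $\zeta$, while the other streams in its slot have direction $1$. If $k\in E$, it is alone in its slot by (ii). So (D1) holds. At every point of $\Rc$ a jamming stream arrives in direction $1$, by (i) or by construction. So (D2) holds.

The left side of (D3) is at most $n_k\lambda$ for $u<p_k$, equals $p_k$ at $u=p_k$, and is $p_k+O(\lambda)$ for $u>p_k$. It jumps only at finitely many heights, which do not depend on $\lambda$. So (D3) holds for small $\lambda$. The total data size is $\sum_kp_k+\lambda(|\Ac|-|\Uc|-n_{\rm low})$, and Lemma~\ref{lm:design} applies.
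\end{proof}

\subsubsection{Proof of part (a)}
Let transmitter $\ell$ violate (C). We claim that, for all $s$ in some open interval, $e=(\ell,s)$ is a transmit point that hits two high points $r_1,r_2$ at different receivers. If $\ell$ has two exposed links, any small $s>0$ will do. Otherwise $\ell$ has an exposed link to some $k$ for which \eqref{eq:C} fails, and we take
\[
(\alpha_{\ell\ell}-\gamma_\ell)^+<s<\alpha_{k\ell}-p_k .
\]
Then $s<\beta_\ell$, $\ p_k<\alpha_{k\ell}-s<\gamma_k$ and $p_\ell<\alpha_{\ell\ell}-s<\gamma_\ell$. This proves the claim.

The channel is matched, so $\gamma_k=\alpha_{k\pi(k)}=\beta_{\pi(k)}$. Call $(\pi(k),\gamma_k-u)$ the \emph{partner} of $(k,u)$. This defines a bijection from receive points to transmit points, and each receive point is a cross hit of its partner.

Let $\Rc$ be the smallest set of receive points that contains $r_1$, $r_2$ and the cross hits of $e$, and that contains the cross hits of the partner of each of its points. Passing from a point to a cross hit of its partner lowers the height by one of the finitely many numbers $\beta_i-\alpha_{ki}\ge0$, $k\ne i$. Hence $\Rc$ is finite. Its heights have the form $c-s$, with $c$ in a countable set that does not depend on $s$. We can therefore choose $s$ so that no height equals any $p_k$.

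Let $\Ac$ be the set of partners of the points of $\Rc$. Then $e\in\Ac$, the set of cross hits of $\Ac$ is exactly $\Rc$, and $|\Ac|=n_{\rm low}+n_{\rm high}$, where $n_{\rm high}$ counts the high points of $\Rc$.

Take $E=\{\ell\}$. Let $\Uc_0$ be the set of points of $\Ac$ at transmitter $\ell$ that have a direct hit in $\Rc$. These hits are $|\Uc_0|$ distinct high points at receiver $\ell$. Put $\Uc_1=\Uc_0\cup\{e\}$. If $e\in\Uc_0$, at least one of $r_1,r_2$ is not at receiver $\ell$. If $e\notin\Uc_0$, neither of them is. In both cases $\Uc_1$ hits at least $|\Uc_1|+1$ high points of $\Rc$.

Form $\Uc$ by adding to $\Uc_1$ the partners of the remaining high points. Then (i) and (ii) hold, and $|\Uc|\le n_{\rm high}-1$. Hence $|\Ac|-|\Uc|>n_{\rm low}$, and Lemma~\ref{lm:gadget} completes the proof.

\subsubsection{Proof of part (b)}
Join transmitter $\ell$ to receiver $k\ne\ell$ whenever $\alpha_{k\ell}=\beta_\ell$. This bipartite graph has no perfect matching. By Hall's theorem, some set $S$ of transmitters has a neighborhood $S'$ with $|S'|<|S|$.

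Choose $u>0$ smaller than every $p_k$, every $\beta_\ell$ and every positive difference $\beta_\ell-\alpha_{k\ell}$. Let $\Ac=\{(\ell,\beta_\ell-u):\ell\in S\}$. Its cross hits are the points $(k,u)$ with $k\in S'$, and they are all low. Lemma~\ref{lm:gadget} applies with $\Uc=E=\emptyset$.

\subsection{Achievability for Theorem~\ref{thm:sym}}\label{sec:achsym}

For $\alpha\le1/2$, GWC-TIN suffices by \eqref{eq:gtlow}. For $\alpha>1/2$, define
\[
g_k=(\zeta+k)^{K-2},\qquad b_{kk}=\frac1{\zeta^Kg_k},\qquad b_{k\ell}=1\quad(k\ne\ell).
\]
Let $V$ be the space of polynomials of degree at most $K-2$. Any $K-1$ of the $g_k$ form a basis of $V$, since their coefficient matrix is a Vandermonde matrix with rescaled columns. This is the property that underlies threshold secret sharing \cite{Shamir}. The polynomials $1,\zeta,\dots,\zeta^{K-3},g_k$ also form a basis of $V$.

We use three groups, of sizes $(1-\alpha)^+$, $\lambda_A$ and $\lambda_B$. A group of size zero is omitted. Below, $i$ ranges over $0,\dots,K-3$, and this range is empty if $K=2$. Transmitter $k$ sends the following streams.
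\begin{itemize}
\item \emph{Private group:} one data stream with depth $\alpha$ and direction $1$.
\item \emph{Group A:} a first layer at depth $s_1=(\alpha-1)^+$, with one data stream in direction $1$; and a second layer at depth $s_2=(1-\alpha)^+$, with data directions $\zeta^{K+i}$ and jamming direction $\zeta^Kg_k$.
\item \emph{Group B:} at depth $0$, data directions $\zeta^i$ and jamming direction $g_k$.
\end{itemize}
The private stream arrives at height $1-\alpha$ at its own receiver and at height $0$ elsewhere. The table lists the other arrivals at receiver $k$. All directions have been multiplied by the common factor $\zeta^Kg_k$, and $\ell$ ranges over the other users. Note that $1-s_2=\alpha-s_1=\min\{1,\alpha\}$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c|c}
Group & Height & Own data & Other data & Jamming & Dimension\\ \hline
A & $1-s_1$ & $1$ & none & none & $1$\\
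A & $\min\{1,\alpha\}$ & $\zeta^{K+i}$ & $\zeta^Kg_k$ & $\zeta^Kg_k$ & $K-1$\\
A & $\alpha-s_2$ & none & $\zeta^{2K+i}g_k$ & $\zeta^{2K}g_kg_\ell$ & $K-1$\\ \hline
B & $1$ & $\zeta^i$ & none & $g_k$ & $K-1$\\
B & $\alpha$ & none & $\zeta^{K+i}g_k$ & $\zeta^Kg_kg_\ell$ & $K-1$
\end{tabular}
\end{center}

The two bases of $V$ show that each row satisfies the span conditions in (D1) and (D2). Different rows of a group involve disjoint sets of powers of $\zeta$. So these conditions also hold at $\alpha=1$, where the heights coincide.

For $1/2\le\alpha\le1$, we check (D3) at the heights $2\alpha-1$, $\alpha$ and $1$, and subtract the private size. It holds if
\begin{equation}
\begin{gathered}
(K-1)\lambda_A\le(3\alpha-2)^+,\qquad (K-1)(2\lambda_A+\lambda_B)\le2\alpha-1,\\
(2K-1)\lambda_A+2(K-1)\lambda_B\le\alpha .
\end{gathered}\label{eq:lp1}
\end{equation}
For $\alpha\ge1$ the heights are $2-\alpha$, $1$ and $\alpha$, and (D3) holds if
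\begin{equation}
\begin{gathered}
\lambda_A\le(2-\alpha)^+,\qquad K\lambda_A+(K-1)\lambda_B\le1,\\
(2K-1)\lambda_A+2(K-1)\lambda_B\le\alpha .
\end{gathered}\label{eq:lp2}
\end{equation}
Group A is present only if $\alpha<2$, so all own data arrive at positive heights. We choose the sizes as follows.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
Range of $\alpha$ & $\lambda_A$ & $\lambda_B$\\ \hline
$[\frac12,\frac23]$ & $0$ & $\frac{2\alpha-1}{K-1}$\\
$[\frac23,1-\frac1{2K}]$ & $\frac{3\alpha-2}{2K-3}$ & $\frac{2K-1-2K\alpha}{(K-1)(2K-3)}$\\
$[1-\frac1{2K},2-\frac1K]$ & $\frac{\alpha}{2K-1}$ & $0$\\
$[2-\frac1K,2]$ & $2-\alpha$ & $\frac{1-K(2-\alpha)}{K-1}$\\
$[2,\infty)$ & $0$ & $\frac1{K-1}$
\end{tabular}
\end{center}

All these sizes are nonnegative, and they satisfy \eqref{eq:lp1} or \eqref{eq:lp2}:
\begin{itemize}
\item In the first and last rows, the first two constraints are equalities. The third reads $\alpha\le2/3$ and $\alpha\ge2$, respectively.
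\item In the second row, the last two constraints are equalities. The first holds because $K-1\le2K-3$.
\item In the third row, the last constraint is an equality. For $\alpha\le1$ the other two read $\alpha\ge\frac{4K-2}{5K-2}$ and $\alpha\ge1-\frac1{2K}$, and the latter implies the former. For $\alpha\ge1$ both read $\alpha\le2-\frac1K$.
\item In the fourth row, all three constraints are equalities.
\end{itemize}
Each user has data size $(1-\alpha)^++(K-1)\lambda_A+(K-2)\lambda_B$. Substituting the table gives \eqref{eq:curve}, and Lemma~\ref{lm:design} completes the proof.

\section{Conclusion and discussion}\label{sec:concl}

An assignment together with Condition (C) makes GWC-TIN optimal to within a constant gap, for any number of users. In matched channels with weak interference and generic phases, (C) is exact. When it fails, one jamming stream can protect data at two receivers, so it gains more than it costs. A third symmetric user creates this opportunity as soon as $\alpha>1/2$.

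Some questions remain. We have not proved necessity for channels that have an assignment but are not matched, or for general channels without weak interference. The necessity statements concern GWC-TIN as defined by \eqref{eq:code}, with arbitrary powers, and not every conceivable scheme without jamming. Finally, the jamming schemes use exact phase knowledge, and they give GDoF results along $P=2,4,8,\dots$ rather than constant-gap results.

\appendices

\section{Proof of Lemma~\ref{lm:tools}}\label{app:tools}

(a) and (b). Monotonicity follows from degradedness. The Gaussian maximum-entropy bound gives $T_\ell(s)\le\log(1+P^s)\le s^+\log P+1$. Adding independent noise does not decrease differential entropy. So, for $(v^n,w_S)$ independent of $z^n$ and for $u\ge0$,
\[
\hen(v^n+z^n|w_S)\le\hen(v^n+P^{u/2}z^n|w_S)=nu\log P+\hen(P^{-u/2}v^n+z^n|w_S).
\]
Subtracting $\hen(z^n)$ proves (b) and the last claim of (a).

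(c) Expand $nG_k(u|S)$ by the chain rule, with the inputs in $L$ taken last and together. The inputs are independent given $w_S$. So the term of each $\ell\notin L$ is at most $\Imu(x_\ell^n;y_{k,u}^n|x_{-\ell}^n,w_S)$. This equals $nJ_\ell(\alpha_{k\ell}-u)$ if $\ell\in S$ and $nT_\ell(\alpha_{k\ell}-u)$ otherwise. In the last term the unknown signal has average variance at most $|L|$, so that term is at most $n\log(1+|L|)$.

(d) Apply the chain rule with $x_k^n$ first and $x_\ell^n$ last, and drop the terms in between:
\[
nG_k(u|\{k\})\ge\Imu(x_k^n;y_{k,u}^n|w_k)+nT_\ell(\alpha_{k\ell}-u).
\]
Let $\tilde y^n=h_{kk}x_k^n+P^{\gamma_k/2}\tilde z^n$, where $\tilde z^n$ is a new i.i.d.\ $\mathcal{CN}(0,1)$ sequence. Then
\[
nJ_k(\alpha_{kk}-\gamma_k)=\Imu(x_k^n;\tilde y^n|w_k)\le\Imu(x_k^n;y_{k,u}^n|w_k)+\Imu(x_k^n;\tilde y^n|y_{k,u}^n,w_k).
\]
The last term is at most $\hen(\tilde y^n-P^{u/2}y_{k,u}^n)-\hen(P^{\gamma_k/2}\tilde z^n)$. The signal $\tilde y^n-P^{u/2}y_{k,u}^n$ is a sum of $K-1$ interfering signals and two noises. These are independent, and each has average variance at most $P^{\gamma_k}$. Hence the last term is at most $n\log(K+1)$, which proves (d).

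\section{Proof of Lemma~\ref{lm:design}}\label{app:design}

We need the following minimum-distance bound, which is proved in Appendix~\ref{app:dio}.

\begin{lemma}\label{lm:dio}
Let $f_1,\dots,f_m$ be nowhere vanishing, complex-valued, real-analytic functions on a connected open set $\Omega\subseteq\mathbb{R}^d$, linearly independent over $\mathbb{C}$. Let $u_i,\sigma_i>0$ satisfy
\begin{equation}
\sum_{i\in I}\sigma_i<\max_{i\in I}u_i\qquad\text{for every nonempty }I\subseteq[m]. \label{eq:dio}
\end{equation}
Then there is $\kappa>0$ with the following property. For almost every $\xi\in\Omega$, every $c>0$ and all sufficiently large $P\in\{2,4,8,\dots\}$,
\[
\Bigl|\sum_iP^{(u_i-\sigma_i)/2}f_i(\xi)\,q_i\Bigr|\ge\tfrac12P^{\kappa}
\]
for every nonzero $q\in\mathbb{Z}[j]^m$ with $|q_i|\le cP^{\sigma_i/2}$ for all $i$.
\end{lemma}

\subsection{Signals}

For each slot, fix a $\mathbb{Z}$-basis $\psi_1,\dots,\psi_D$ of the additive group generated by its arrival directions. Here $D=D_{k,a,u}$. Let $\zeta$ range over an open real interval on which no virtual gain, direction or basis element has a zero or a pole. Introduce two more real parameters $\tau$ and $\omega$, and put $\xi=((\theta_{k\ell}),\tau,\omega,\zeta)$. Define
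\[
r_{k\ell}=\frac{e^{j(\theta_{k\ell}-\tau\alpha_{k\ell})}}{b_{k\ell}(\zeta)},\qquad\text{so that}\qquad h_{k\ell}=P^{\alpha_{k\ell}/2}e^{j\tau\alpha_{k\ell}}\,b_{k\ell}(\zeta)\,r_{k\ell}.
\]
For an exponent vector $\nu=(\nu_{k\ell})$, write $r^\nu=\prod_{k,\ell}r_{k\ell}^{\nu_{k\ell}}$. Fix an integer $N\ge2$, number the groups $a=1,2,\dots$, and set
\[
\sigma_a=\frac{(1-1/N)\lambda_a}{(N+1)^{K^2}},\qquad \mu_N=\Bigl(\frac N{N+1}\Bigr)^{K^2}.
\]

A stream of group $a$ carries a polynomial $q(r)=\sum_\nu q_\nu r^\nu$, with $\nu\in\{0,\dots,N-1\}^{K^2}$. The real and imaginary parts of its coefficients are uniform on the integers in $[-P^{\sigma_a/2},P^{\sigma_a/2}]$. All these integers are independent, within and across streams. So the stream has entropy $\mu_N(1-1/N)\lambda_a\log P+O(1)$. Here and below, $O(\cdot)$ refers to $P\to\infty$ with $N$ and $\xi$ fixed.

If the stream has depth $s$ and direction $\phi$, it is sent as
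\[
c_0\,P^{-(s+\sigma_a)/2}\,e^{j(a\omega-s\tau)}\,\phi(\zeta)\,q(r).
\]
The input $x_\ell$ is the sum of the streams of transmitter $\ell$. Since $s\ge0$, a constant $c_0>0$ independent of $P$ meets the power constraint. Let $v_\ell$ be the collection of coefficients of the data streams of user $\ell$.

A stream of transmitter $\ell$ that arrives at receiver $k$ at height $u$ contributes
\[
c_0\,P^{(u-\sigma_a)/2}\,e^{j(a\omega+u\tau)}\,(b_{k\ell}\phi)(\zeta)\;r_{k\ell}\,q(r)
\]
to $y_k$. This is $O(1)$ if $u\le0$. For $u>0$, we expand $b_{k\ell}\phi$ in the basis of its slot and obtain
\begin{equation}
y_k=c_0\sum_{a,\,u>0,\,i,\,\nu}P^{(u-\sigma_a)/2}\,f_{a,u,i,\nu}(\xi)\,Q_{a,u,i,\nu}+O(1)+z_k, \label{eq:rx}
\end{equation}
where $f_{a,u,i,\nu}=e^{j(a\omega+u\tau)}\psi_i(\zeta)\,r^\nu$ and now $\nu\in\{0,\dots,N\}^{K^2}$. Each $Q_{a,u,i,\nu}$ is a fixed integer combination of transmitted coefficients. So it is a Gaussian integer of modulus $O(P^{\sigma_a/2})$. Let $Q_k$ be the vector of all these integers at receiver $k$. By (D1), $v_k$ is a function of $Q_k$.

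\subsection{Reliability}

The functions $f_{a,u,i,\nu}$ at receiver $k$ are linearly independent over $\mathbb{C}$. Indeed, distinct $\nu$ give distinct characters of $(\theta_{k\ell})$, so a linear relation splits according to $\nu$. After $r^\nu$ is cancelled, distinct pairs $(a,u)$ give distinct exponentials in $(\omega,\tau)$. Within one slot, the $\psi_i$ have rational coefficients and are independent over $\mathbb{Q}$, hence also over $\mathbb{C}$.

By (D3), the exponents $\sigma_a$ of all terms of \eqref{eq:rx} with height at most $u$ add up to at most $(1-1/N)u$. So \eqref{eq:dio} holds. By Fubini's theorem, for almost all phases we can fix $(\tau,\omega,\zeta)$ so that the conclusion of Lemma~\ref{lm:dio} holds at every receiver.

Distinct values of $Q_k$ then give sums in \eqref{eq:rx} that differ by at least $\frac12c_0P^\kappa$. So $Q_k$ can be estimated from $y_k$ with error probability tending to zero along $P=2,4,8,\dots$ Fano's inequality gives
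\begin{equation}
\Imu(v_k;y_k)\ge\Hen(v_k)-o(\log P). \label{eq:dec}
\end{equation}

\subsection{Secrecy}

In each slot of receiver $k$, select the data streams of user $k$. Also select jamming streams whose arrival directions form a basis of the span of all jamming directions in the slot. By (D1) and (D2), the selected directions form a basis of the span of the whole slot, so there are $D_{k,a,u}$ of them.

Given all unselected streams, which include $v_{-k}$, the vector $Q_k$ determines the selected ones. Put $\Sigma_k=(1-1/N)\sum_{a,u}\lambda_aD_{k,a,u}$. Then
\[
\Hen(Q_k|v_{-k})\ge\mu_N\Sigma_k\log P-O(1),\qquad \Hen(Q_k)\le\Sigma_k\log P+O(1),
\]
where the second bound counts the possible values of $Q_k$. By (D3), $\Sigma_k\le\alpha_{\max}=\max_{i,\ell}\alpha_{i\ell}$. For $\ell\ne k$ we now have
\begin{align}
\Imu(v_\ell;y_k|v_{-\ell})&\le\Imu(v_{-k};y_k|v_k)\nonumber\\
&\le\Imu(v_{-k};Q_k|v_k)+O(1) \label{eq:l1}\\
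&=\Imu(v_{-k};Q_k)+O(1) \label{eq:l2}\\
&\le(1-\mu_N)\,\alpha_{\max}\log P+O(1). \label{eq:l3}
\end{align}
Step \eqref{eq:l1} holds because, by \eqref{eq:rx}, $y_k$ is a function of $Q_k$ plus a bounded term plus independent Gaussian noise. Step \eqref{eq:l2} holds because $v_k$ is a function of $Q_k$ and is independent of $v_{-k}$.

Lemma~\ref{lm:code}, \eqref{eq:dec} and \eqref{eq:l3} give, along $P=2,4,8,\dots$,
\[
\liminf\frac{\Cs}{\log P}\ge\mu_N(1-1/N)\,d-K(1-\mu_N)\,\alpha_{\max}.
\]
A countable union of null sets is null, so for almost all phases this holds for every $N$. Letting $N\to\infty$ proves Lemma~\ref{lm:design}.

\section{Proof of Lemma~\ref{lm:dio}}\label{app:dio}

We follow the lattice method of \cite{KM}. For a discrete subgroup $\Lambda$ of a Euclidean space, let $\operatorname{cov}(\Lambda)$ be its covolume in its own span, with $\operatorname{cov}(\{0\})=1$. A subgroup of a lattice is \emph{primitive} if it is the intersection of the lattice with a subspace. We use two published facts.

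\medskip\noindent
\emph{Fact 1} (\cite[Theorem~5.2]{KM}, combined with Lemma~3.1 and Proposition~3.4 there). Let $\mathcal F$ be a finite-dimensional space of real-valued analytic functions on $\Omega$, and let $m'\ge1$. Every point of $\Omega$ is the center of a ball $B$, with closure in $\Omega$, for which the following holds. For each $\rho>0$ there are $c_1,\vartheta>0$ such that, if $H:\Omega\to\mathrm{GL}_{m'}(\mathbb{R})$ has all its minors in $\mathcal F$ and
\begin{equation}
\sup_{\xi\in B}\operatorname{cov}(H(\xi)\Delta)\ge\rho\quad\text{for every nonzero primitive }\Delta\subseteq\mathbb{Z}^{m'}, \label{eq:km}
\end{equation}
then, for every $\varepsilon>0$, the set of $\xi\in B$ for which $H(\xi)\mathbb{Z}^{m'}$ has a nonzero vector shorter than $\varepsilon$ has measure at most $c_1\varepsilon^\vartheta$.

\medskip\noindent
\emph{Fact 2} (\cite[Lemma~5.6]{EMM}). If the subspaces $W$ and $W'$ are spanned by vectors of a lattice $\Lambda$, then
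\[
\operatorname{cov}(\Lambda\cap W)\operatorname{cov}(\Lambda\cap W')\ge\operatorname{cov}(\Lambda\cap W\cap W')\operatorname{cov}(\Lambda\cap(W+W')).
\]

Order the indices so that $u_1\ge\dots\ge u_m$. Let $\eta>0$ be the smallest difference between the two sides of \eqref{eq:dio}, and put $\kappa=\eta/(4m)$. Define a complex-linear map of $\mathbb{C}^m=\mathbb{R}^{2m}$ by
\[
H(\xi)q=P^{-2\kappa}\Bigl(\sum_iP^{(u_i-\sigma_i)/2}f_i(\xi)q_i,\ P^{-\sigma_2/2}q_2,\ \dots,\ P^{-\sigma_m/2}q_m\Bigr).
\]
It is invertible because $f_1$ does not vanish. Only two of its real rows depend on $\xi$. So its real minors lie in the space $\mathcal F$ spanned by $1$, the real and imaginary parts of the $f_i$, and their pairwise products. This space does not depend on $P$. Fix a ball $B$ as in Fact~1. We will verify \eqref{eq:km} with $\rho$ independent of $P$.

First consider a $\mathbb{Z}[j]$-submodule $\Gamma\subseteq\mathbb{Z}[j]^m$ of rank $t\ge1$. It is free. Let $w$ be the complex exterior product of a basis of $\Gamma$, with coordinates $w_I\in\mathbb{Z}[j]$, $|I|=t$. Then $\operatorname{cov}(H\Gamma)=\|Hw\|^2$, where $H$ acts on the exterior power.

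Choose $I$ with $w_I\ne0$. Let $i_0$ be its smallest element, and put $I'=I\setminus\{i_0\}$, so that $1\notin I'$. The coordinate of $H(\xi)w$ indexed by $\{1\}\cup I'$ is
\[
F(\xi)=P^{-2\kappa t}\prod_{i\in I'}P^{-\sigma_i/2}\ \sum_{i\notin I'}\pm\,w_{I'\cup\{i\}}\,P^{(u_i-\sigma_i)/2}f_i(\xi).
\]
Since $u_{i_0}=\max_{i\in I}u_i$, the coefficient of $f_{i_0}$ has modulus at least $P^{-2\kappa m+\eta/2}=1$. Hence $\operatorname{cov}(H(\xi)\Gamma)\ge|F(\xi)|^2$, where $F$ is a linear combination of the $f_i$ whose coefficient vector has norm at least one.

Now let $\Delta$ be any nonzero primitive subgroup of $\mathbb{Z}[j]^m=\mathbb{Z}^{2m}$, with real span $W$. Since $H$ is complex-linear, $H\Delta$ and $H(j\Delta)$ have the same covolume. The subspaces $W+jW$ and $W\cap jW$ are complex, so they meet $\mathbb{Z}[j]^m$ in $\mathbb{Z}[j]$-submodules. Fact~2 therefore gives
\[
\operatorname{cov}(H(\xi)\Delta)\ge|F(\xi)F'(\xi)|,
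\]
where $F$ is as above, and $F'$ is either of the same kind or equal to $1$. A product of nonzero analytic functions cannot vanish on all of $B$. By the linear independence of the $f_i$ and the compactness of the unit sphere of coefficients, $\sup_B|FF'|\ge\rho$ for some $\rho>0$ that depends only on $B$ and the $f_i$. This proves \eqref{eq:km}.

Apply Fact~1 with $\varepsilon=P^{-\kappa}$. The bounds $c_1P^{-\kappa\vartheta}$ are summable over $P=2,4,8,\dots$, and countably many balls $B$ cover $\Omega$. By the Borel--Cantelli lemma, for almost every $\xi$ and all large $P$ in this sequence, every nonzero $q\in\mathbb{Z}[j]^m$ satisfies $\|P^{2\kappa}H(\xi)q\|\ge P^\kappa$. If $|q_i|\le cP^{\sigma_i/2}$ for all $i$, the last $m-1$ entries of this vector have modulus at most $c$. So for large $P$ its first entry has modulus at least $\frac12P^\kappa$, as claimed.

\end{document}
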